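\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\IEEEoverridecommandlockouts
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Optimal Polynomial-Time Bounds for Monotone Submodular\\ Maximization with Curvature When Decisions Arrive in Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We maximize a nondecreasing submodular function whose ground set is fixed in advance and revealed in $t$ batches. Each batch has its own matroid constraint, and the selection from it is made irrevocably before the next batch is seen. Choosing each batch greedily, even by exhaustive search, guarantees only $1/2$ of the optimum when $t\geq2$. We determine the best expected ratio attainable in polynomial time for every $t$. If $t$ and a bound $\alpha$ on the total curvature are known, this ratio is $1-\alpha L_t$, where $L_1=1/e$ and $L_t$ follows an explicit quadratic recursion. A randomized strategy comes within any $\varepsilon>0$ of it, and exceeding it by a constant takes exponentially many value queries. For $\alpha=1$ the ratios are $0.632,0.560,0.539,\ldots$, and equal $1/2+(1+o(1))/(8t)$. Without knowing $t$, one polynomial-time strategy achieves $4t/(8t-1)$ for all $t$. Finally, assuming $\mathrm{NP}\neq\mathrm{RP}$, we find the exact threshold for explicitly given task-assignment and coverage-welfare problems with known $t$. It is $1/2+(1+o(1))/(4t)$.
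\end{abstract}

\section{Introduction}

Assigning agents to tasks, placing sensors, and allocating items to bidders all lead to problems of the form
\begin{align}\label{eq:problem}
\begin{array}{l}
\text{maximize}\ \ f(S)\\
\text{subject to}\ \ S\cap X_i\in\mathcal I_i,\quad i=1,\ldots,t,
\end{array}
\end{align}
where $X_1,\ldots,X_t$ partition a finite set $X$, each $(X_i,\mathcal I_i)$ is a matroid, and $f$ is nondecreasing and submodular with $f(\emptyset)=0$. Definitions are given in Section~II.

A batch strategy makes several decisions together and then commits to them. If the whole instance is visible, this is no restriction, since any solution can be output in pieces. We therefore let the strategy see only $X_1,\ldots,X_i$ when it selects from $X_i$. Fewer batches then give more information, but each batch poses a harder computational problem. We ask how much a polynomial-time strategy gains from batching.

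\subsection{Review of Previous Work}

The greedy strategy has ratio $1/2$ under a matroid constraint, also when the blocks of (\ref{eq:problem}) are processed in order \cite{FNW}. In terms of the total curvature $\alpha$, the greedy bound is $1/(1+\alpha)$ \cite{CC}. With the whole instance visible, the optimal polynomial-time ratio is $1-1/e$ \cite{NW,CCPV}, or $1-\alpha/e$ with curvature \cite{SVW}.

Our starting point is the work of Liu, Zhang, Chong, and Pezeshki \cite{LZCP} on the greedy strategy that adds $t$ batches of $k$ elements each. Using a batch curvature $\alpha_k\leq\alpha$, they state the bound $(1-(1-\alpha_k/t)^t)/\alpha_k$ for uniform matroids\footnote{We do not use this bound, and for finite $t$ it can fail. On $\{1,\ldots,5\}$ let $f(S)=|S|-\frac13|S\cap\{1\}|\,|S\cap\{3,4,5\}|$ and $k=t=2$. Then $\alpha_2=1/2$ and the bound is $7/8$, while the greedy run $\{1,2\},\{3,4\}$ has ratio $5/6$.} and the bound $1/(1+\alpha_k)$ for general matroids. The second bound has no explicit dependence on $t$. This raises the question of what a small number of batches is worth under a nonuniform constraint.

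For online arrivals, Kapralov, Post, and Vondr\'ak \cite{KPV} showed that $1/2$ is optimal in polynomial time when $t$ is unbounded, even for welfare maximization with coverage valuations, unless $\mathrm{NP}=\mathrm{RP}$. Feng and Niazadeh \cite{FN} found the optimal $t$-stage ratio $1-(1-1/t)^t$ for fractional bipartite allocation.

The closest work concerns consistent submodular maximization. There, a set must remain good after an unknown set is added to it for free. D\"utting et al.\ \cite{DFL} proved the threshold $2/3$ with unlimited computation. Fu, Zhang, and Tao \cite{FZT} proved the threshold $2-\sqrt2$ with polynomially many queries, and also treated curvature. The constant $2-\sqrt2$ appeared earlier in a streaming lower bound of Huang et al.\ \cite{HKMY}. In (\ref{eq:problem}), the later part of the solution is not free and must itself be found in stages. To our knowledge, no polynomial-time ratio exceeding $1/2$ by a constant has been published for (\ref{eq:problem}) with general $f$ and any $t\geq2$.

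\subsection{Main Results and Contribution}

Let $L_1=1/e$ and $L_{r+1}=L_r+\theta(L_r)$ for $r\geq1$, where
\begin{equation}\label{eq:theta}
\theta(L)=\sqrt{(1-\tfrac32L)^2+(1-2L)^2}-(1-\tfrac32L).
\end{equation}
All our guarantees hold in expectation, for instances fixed in advance. If $t$ and a curvature bound $\alpha$ are known, the ratio $1-\alpha L_t-\varepsilon$ is attainable in polynomial time (Theorem~\ref{th:main}). The ratio $1-\alpha L_t+\varepsilon$ requires exponentially many value queries (Theorem~\ref{th:hard}). If $t$ is unknown, $4t/(8t-1)$ is still attainable (Theorem~\ref{th:free}). For explicit task-assignment problems with known $t$, the threshold is a different number $1-C_t$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:task}).

\begin{center}
\begin{tabular}{c|ccccc}
$t$&1&2&3&4&5\\ \hline
$1-L_t$&.632&.560&.539&.530&.524\\
$4t/(8t-1)$&.571&.533&.522&.516&.513\\
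$1-C_t$&.632&.584&.562&.549&.541
\end{tabular}
\end{center}

The main step is a sharp inequality that trades the present gain against the value left for later stages (Lemma~\ref{lem:step}). Its extremal cases can be nested, which makes the recursion tight for every $t$. Since $1-\theta(0)=2-\sqrt2$, a lossless future corresponds to the threshold of \cite{FZT}.

Several ingredients are borrowed. Averaging gradients along a ray comes from non-oblivious local search \cite{FW,ZDC}, and hedging by looking beyond the feasible budget appears in \cite{DFL}. Curvature is handled by a modular term as in \cite{SVW,FZT}. Our one-stage hard function is a continuous relative of the one in \cite{HKMY}, hidden by the method of \cite{NW,Von}.

Section~II gives the model and three known tools. Section~III proves the bounds for general $f$. Section~IV treats task assignment, and Section~V concludes.

\section{Preliminaries}

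\subsection{Sets, Curvature, and Stages}

Write $\varrho_A(S)=f(S\cup A)-f(S)$ and $\varrho_j=\varrho_{\{j\}}$. The function $f$ is \emph{nondecreasing} and \emph{submodular} if $\varrho_j(S)\geq\varrho_j(S')\geq0$ whenever $S\subseteq S'$ and $j\notin S'$. We always assume this, together with $f(\emptyset)=0$. The \emph{total curvature} is at most $\alpha\in[0,1]$ if
\[
\varrho_j(X\setminus\{j\})\geq(1-\alpha)f(\{j\})\quad\text{for all }j\in X.
\]
The value $\alpha=1$ imposes no condition.

A \emph{matroid} $(X_i,\mathcal I_i)$ is a nonempty hereditary family with the augmentation property. Its polytope $P_i$ is the convex hull of the vectors $\one_J$, $J\in\mathcal I_i$. Equivalently, it consists of the $x\geq0$ with $\sum_{j\in A}x_j\leq\operatorname{rank}(A)$ for all $A\subseteq X_i$. We discard elements that belong to no independent set, and put $n_i=|X_i|$ and $n=|X|$.

At stage $i$, a \emph{$t$-stage strategy} receives $X_i$ and an oracle for $\mathcal I_i$. It may query $f$ on any subset of $X_1\cup\cdots\cup X_i$, and then commits to some $J_i\in\mathcal I_i$. Let $S^i=J_1\cup\cdots\cup J_i$. The instance does not depend on the random choices of the strategy. We denote an optimal solution of (\ref{eq:problem}) by $O$, and put $O_i=O\cap X_i$. Running times count oracle calls, random draws, and elementary operations on real numbers.

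\subsection{Rounding, Regret, and Hardness of Coverage}

\begin{Theorem}[\cite{CCPV,CVZ}]\label{th:round}
Given $x\in P_i$, a randomized polynomial-time procedure that uses only $x$ and the matroid returns $J\in\mathcal I_i$ with the following property. For every nondecreasing submodular $q$, we have $\E q(J)\geq\E q(\hat x)$, where $\hat x$ contains each $j$ independently with probability $x_j$.
\end{Theorem}

\begin{Theorem}[\cite{Zin}]\label{th:regret}
Let $P\subseteq[0,2]^{X_i}$ be closed and convex with $0\in P$, and let $M>0$. Put $x^1=0$, and let $x^{\tau+1}$ be the Euclidean projection of $x^\tau+2\hat v^\tau/(M\sqrt N)$ onto $P$, where $\hat v^\tau\in[0,M]^{X_i}$ is arbitrary. Then for all $y\in P$,
\[
\frac1N\sum_{\tau=1}^N\langle\hat v^\tau,y-x^\tau\rangle\leq\frac{2n_iM}{\sqrt N}.
\]
\end{Theorem}

Projection onto a matroid polytope takes polynomial time.

\begin{Theorem}[\cite{Fei,KPV}]\label{th:feige}
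Fix $\delta>0$. Given $km$ items and $m$ bidders with explicit coverage valuations taking values in $[0,1]$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some allocation gives every bidder value $1$.
\item NO: for all $l$, every bidder values every set of $l$ items at no more than $1-e^{-l/k}+\delta$.
\end{itemize}
\end{Theorem}

Section~2.1 of \cite{KPV} states the NO case with $(1-1/k)^l$, for $l\leq c_0k$ and any constant $c_0$. The form above follows by taking $c_0$ and $k$ large. Instances with bounded $k$ are decided by enumeration.

\section{Main Results}

We first define the strategy and prove its bound. We then show that the bound is optimal, and finally consider an unknown number of stages.

\subsection{Strategy Formulation}

\begin{Proposition}\label{pr:const}
For all $r\geq1$, $0<\theta(L_r)<(1-2L_r)/2$. The sequence $L_r$ increases to $1/2$, and $r(1/2-L_r)\to1/8$.
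\end{Proposition}
\begin{proof}
Let $u=1-2L\in(0,1)$. By (\ref{eq:theta}), $\theta=\theta(L)$ is the positive root of
\begin{equation}\label{eq:quad}
\theta^2+(2-3L)\theta=u^2 .
\end{equation}
Since $2-3L=(1+3u)/2$, we have $\theta<2u^2/(1+3u)<u/2$. Thus $L_r$ increases and stays below $1/2$. At the limit $\theta=0$, so $u=0$. One step of the recursion replaces $u$ by $u-4u^2+O(u^3)$. Hence the increments of $1/u$ tend to $4$.
\end{proof}

Put $T_1=0$ and $w_1(s)=e^{s-1}\one_{[0,1]}(s)$. For $r\geq2$, with $L=L_{r-1}$ and $\theta=\theta(L)$, put
\[
T_r=\frac{1-2L}{\theta}-1>1,\qquad
w_r=L\one_{[0,1]}+\theta\one_{[0,T_r]}.
\]
In both cases $\int w_r=1-L_r$. We also set $L_0=0$, as a convention outside the recursion.

Define $\ell(S)=(1-\alpha)\sum_{j\in S}f(\{j\})$ and $g=f-\ell$. If the total curvature is at most $\alpha$, then $g$ is nondecreasing and submodular. Also $g\leq\alpha f$, because $f$ is subadditive. At stage $i$, let
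\[
h(A)=g(S^{i-1}\cup A)-g(S^{i-1}).
\]
For $y\in\mathbb R_+^{X_i}$, let $Z(y)$ contain each $j\in X_i$ independently with probability $1-e^{-y_j}$.

The \emph{hedged batch strategy} acts as follows at stage $i$, when $r=t-i+1$ stages remain.

Step 1: Let $M=\max_{j\in X_i}\varrho_j(S^{i-1})$. If $X_i$ is empty or $M=0$, take $x=0$ and go to Step~3.

Step 2: Run the iteration of Theorem~\ref{th:regret} on $P_i$ with $N=\lceil(2n_it/\varepsilon)^2\rceil$. At the iterate $x^\tau$, draw $s$ with density $w_r/(1-L_r)$, draw $Z=Z(sx^\tau)$, and use
\[
\hat v^\tau_j=(1-L_r)\big(h(Z\cup\{j\})-h(Z)\big)+\ell(\{j\})\in[0,M].
\]
Choose $x$ uniformly from $x^1,\ldots,x^N$.

Step 3: Obtain $J_i$ by rounding $x$ as in Theorem~\ref{th:round}.

The scale $s$ ranges up to $T_r$, which is about $2r$ for large $r$. An element is thus scored partly by what it adds to a selection many times larger than the budget allows.

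\subsection{Bound in Terms of the Total Curvature}

Fix a stage $i$, the set $S^{i-1}$, and $x\in\mathbb R_+^{X_i}$. Let $R=O_{i+1}\cup\cdots\cup O_t$, $\Phi(y)=\E h(Z(y))$, and
\[
\phi(s)=\Phi(sx),\qquad\psi(s)=\E h(Z(sx)\cup R).
\]

\begin{Proposition}\label{pr:basic}
The functions $\phi,\psi$ are smooth, nondecreasing, and concave. They satisfy $\phi(0)=0$, $\phi\leq\psi$, and, for all $s\geq0$,
\begin{equation}\label{eq:basic}
h(O_i\cup R)\leq\psi(s)+\langle\nabla\Phi(sx),\one_{O_i}\rangle .
\end{equation}
\end{Proposition}
\begin{proof}
The derivative of $1-e^{-y_j}$ is $\Pr(j\notin Z(y))$, so
\[
\partial_j\Phi(y)=\E[h(Z(y)\cup\{j\})-h(Z(y))].
\]
This is nonnegative, and by submodularity it is nonincreasing in $y$. The same holds with $h(\cdot\cup R)$ in place of $h$, and $\phi\leq\psi$ by monotonicity. Finally, for every $Z\subseteq X_i$,
\begin{align*}
h(O_i\cup R)&\leq h(O_i\cup R\cup Z)\\
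&\leq h(Z\cup R)+\sum_{j\in O_i}[h(Z\cup\{j\})-h(Z)].
\end{align*}
Taking expectations gives (\ref{eq:basic}).
\end{proof}

\begin{Lemma}\label{lem:step}
Let $\phi\leq\psi$ be continuously differentiable on $[0,\infty)$, with $\phi(0)=0$ and $\psi$ concave. If $r=1$, assume $\phi=\psi$. Then
\begin{equation}\label{eq:step}
\int w_r(\psi+\phi')\leq L_{r-1}\phi(1)+(1-L_{r-1})\psi(1).
\end{equation}
Equality holds for $r=1$. For $r\geq2$, it holds if $\psi$ is affine on $[0,T_r]$ and $\phi(T_r)=\psi(T_r)$, and it fails if $\phi(T_r)<\psi(T_r)$.
\end{Lemma}
\begin{proof}
For $r=1$, the integrand on $[0,1]$ is the derivative of $e^{s-1}\phi(s)$. For $r\geq2$, write $L=L_{r-1}$, $\theta=\theta(L)$, and $T=T_r$. Let $\nu$ be the measure $w_r(s)\,ds$ plus an atom of mass $\theta$ at $T$. The left side of (\ref{eq:step}) equals
\[
L\phi(1)+\theta\phi(T)+\int w_r\psi\leq L\phi(1)+\int\psi\,d\nu .
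\]
The mass of $\nu$ is $L+\theta(T+1)=1-L$. By (\ref{eq:quad}), its first moment is
\[
\frac L2+\frac\theta2\big((T+1)^2-1\big)=\frac L2+\frac{2-3L}2=1-L .
\]
Jensen's inequality gives $\int\psi\,d\nu\leq(1-L)\psi(1)$. The equality claims follow from the two inequalities used.
\end{proof}

\begin{Theorem}\label{th:main}
Assume that $f$ is nondecreasing and submodular with $f(\emptyset)=0$ and total curvature at most $\alpha$. Given $t$, $\alpha$, and $\varepsilon>0$, the hedged batch strategy for (\ref{eq:problem}) runs in time polynomial in $n$, $t$, and $1/\varepsilon$, and
\[
\E f(S^t)\geq(1-\alpha L_t-\varepsilon)f(O).
\]
\end{Theorem}
\begin{proof}
Condition on $S^{i-1}$, and identify $\ell$ with its vector of weights on $X_i$. At an iterate $x$, the conditional mean of $\hat v$ is
\[
v(x)=\int w_r(s)\nabla\Phi(sx)\,ds+\ell .
\]
Singletons are feasible, so $M\leq f(O)$. By Theorem~\ref{th:regret}, the chosen $x$ satisfies
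\begin{equation}\label{eq:stat}
\E\langle v(x),\one_{O_i}-x\rangle\leq\varepsilon f(O)/t .
\end{equation}
This is also true if Step~2 is skipped, since then $v=0$.

Integrate (\ref{eq:basic}) against $w_r$, use $\phi'(s)=\langle\nabla\Phi(sx),x\rangle$, and apply Lemma~\ref{lem:step}, noting that $R=\emptyset$ when $r=1$. We obtain
\begin{align}
(1-L_r)&h(O_i\cup R)+\ell(O_i)\nonumber\\
\leq{}&L_{r-1}\phi(1)+(1-L_{r-1})\psi(1)+\langle\ell,x\rangle\nonumber\\
&+\langle v(x),\one_{O_i}-x\rangle .\label{eq:stage}
\end{align}
Since $1-e^{-x_j}\leq x_j$, Theorem~\ref{th:round} gives, conditionally on $x$,
\begin{gather*}
\E h(J_i)\geq\phi(1),\qquad\E h(J_i\cup R)\geq\psi(1),\\
\E\ell(J_i)\geq\langle\ell,x\rangle .
\end{gather*}
The rounding procedure does not need to know $R$ for this.

For $0\leq i\leq t$, let $\bar S^i=S^i\cup O_{i+1}\cup\cdots\cup O_t$ and
\[
V_i=L_{t-i}\,g(S^i)+(1-L_{t-i})\,g(\bar S^i)+\ell(\bar S^i).
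\]
Add $g(S^{i-1})+\ell(S^{i-1}\cup R)$ to both sides of (\ref{eq:stage}) and take expectations. By (\ref{eq:stat}),
\[
\E V_{i-1}\leq\E V_i+\varepsilon f(O)/t .
\]
The result follows because $V_t=f(S^t)$ and $V_0=f(O)-L_tg(O)\geq(1-\alpha L_t)f(O)$.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item For $t=1$ the bound is that of \cite{SVW}. For $\alpha>0$, the number $1-\alpha L_t$ decreases strictly with $t$, and its limit is $1-\alpha/2\geq1/(1+\alpha)$.
\item Randomization is necessary. Let $X_1$ offer a choice of one of two disjoint sets of size one, and let $X_2$ offer a copy of the set chosen. For the coverage objective, this holds every deterministic strategy to $1/2$, including the exact batch greedy strategy.
\end{itemize}

\subsection{Optimality of the Bound}

\begin{Theorem}\label{th:hard}
Fix $t\geq1$, $\alpha\in[0,1]$, and $\varepsilon>0$. There are $c>0$ and an integer $m$ such that the following holds for all large $k$, with $n=tmk$. For every randomized $t$-stage strategy making at most $e^{cn}$ value queries, some instance on $n$ elements has
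\[
\E f(S^t)\leq(1-\alpha L_t+\varepsilon)f(O).
\]
In this instance every $(X_i,\mathcal I_i)$ is uniform of rank $k$, and $f$ is nondecreasing and submodular with total curvature at most $\alpha$.
\end{Theorem}

We first build the function for one stage. Fix $r$, and let $T=T_r$ and $\kappa=2/((T+1)^2+1)$. Define
\[
d(s)=\begin{cases}\kappa(1+T-s),&0\leq s\leq T,\\ \kappa e^{T-s},&s\geq T,\end{cases}
\]
\[
\varphi(s)=\int_0^sd,\qquad\mu(s)=\frac\kappa2\big((T-s)^+\big)^2 .
\]
The function $d$ is positive, decreasing, convex, and continuously differentiable. We have $d+d'=\kappa(T-s)^+=-\mu'$ and $d(0)+\mu(0)=1$. Therefore
\begin{equation}\label{eq:sum}
\varphi+d+\mu=1 .
\end{equation}
The pair $\phi=\varphi$, $\psi=\varphi+\mu=1-d$ gives equality in Lemma~\ref{lem:step} and has $\psi+\phi'=1$. Hence
\begin{equation}\label{eq:tight}
1-L_r=\varphi(1)+(1-L_{r-1})\mu(1).
\end{equation}

Fix $\delta\in(0,1)$. For $p\geq0$ and $q\in[0,1]$, write $\bar q=\min\{q,\delta\}$ and $y=q-\bar q$, and put
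\begin{align*}
a(p,q)&=\varphi(p+\bar q)+y\,d(p+\delta),\\
b(p,q)&=a(p,q)+\mu(p+\delta).
\end{align*}

\begin{Lemma}\label{lem:gadget}
The partial derivatives of $a$ and $b$ are continuous, nonnegative, and nonincreasing in both variables. Moreover $a(p,q)\geq\varphi(p+q)$, with equality for $q\leq\delta$, and $b(0,1)\geq1-\delta$.
\end{Lemma}
\begin{proof}
Differentiation gives
\begin{align*}
\partial_qa&=\partial_qb=d(p+\bar q),\\
\partial_pa&=d(p+\bar q)+y\,d'(p+\delta),\\
\partial_pb&=[d(p+\bar q)-d(p+\delta)]+(1-y)[-d'(p+\delta)].
\end{align*}
All are continuous, and are nonincreasing in $q$ because $d'\leq0$. It remains to show that they are nonnegative and nonincreasing in $p$. This is clear for the first line, and for the second when $q\leq\delta$. When $q\geq\delta$, the second line is a convex combination of $d$ and $d+d'$ at $p+\delta$, and both functions have the required properties. Both brackets in the third line have them because $d$ is decreasing and convex.

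The lower bound on $a$ follows from the concavity of $\varphi$. By (\ref{eq:sum}), $b(0,1)=1-\delta d(\delta)\geq1-\delta$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:hard}.}
Use a subscript $i$ for the functions above with $r=t-i+1$. Choose $\Gamma\geq1$ with $\varphi_i(\Gamma)\geq1-\delta$ for all $i$, and an integer $m\geq2\Gamma/\delta$.

\emph{The instance.} Let $X_i$ consist of $k$ groups of $m$ elements. Form $Q_i$ by taking one uniformly random element from each group, all independently, and let $Q=\bigcup_iQ_i$. For $S\subseteq X$, evaluate $a_i$ and $b_i$ at
\[
p=|S\cap(X_i\setminus Q_i)|/k,\qquad q=|S\cap Q_i|/k,
\]
and put $A_i(S)=\min\{a_i,1-\delta\}$ and $B_i(S)=\min\{b_i,1-\delta\}$. These are nondecreasing and submodular by Lemma~\ref{lem:gadget}, since truncation preserves the two properties together. The difference
\[
B_i-A_i=\min\{\mu_i(p+\delta),(1-\delta-a_i)^+\}
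\]
is nonnegative and nonincreasing in $S$. Set $H_{t+1}=0$ and
\begin{equation}\label{eq:nest}
H_i=(1-H_{i+1})A_i+H_{i+1}B_i .
\end{equation}
Then $H_i$ depends only on the elements of $X_i\cup\cdots\cup X_t$, takes values in $[0,1]$, and vanishes at $\emptyset$.

We show by backward induction that $H_i$ is nondecreasing and submodular. Let $\Delta$ denote the increment from adding a fixed element. For an element of $X_i$,
\[
\Delta H_i=(1-H_{i+1})\Delta A_i+H_{i+1}\Delta B_i .
\]
Here $0\leq\Delta B_i\leq\Delta A_i$, both increments are nonincreasing in $S$, and $H_{i+1}$ is nondecreasing. For a later element, $\Delta H_i=(B_i-A_i)\Delta H_{i+1}$. In both cases $\Delta H_i$ is nonnegative and nonincreasing in $S$, as required.

Let $\lambda(S)=\sum_{j\in S}H_1(\{j\})$ and
\[
f=\alpha H_1+(1-\alpha)\lambda .
\]
Since $f(\{j\})=\lambda(\{j\})$, the total curvature is at most $\alpha$. Assume $k\geq1/\delta$. For $j\in X_i$, the number
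\[
H_1(\{j\})=A_i(\{j\})\prod_{l<i}B_l(\emptyset)
\leq\frac{d_i(0)}k\prod_{l<i}(1-d_l(0))
\]
does not depend on $Q$. So $\lambda$ reveals nothing about $Q$, and telescoping gives $\lambda(S)\leq1$ for every feasible $S$.

The set $Q$ is feasible, and $B_i(Q)=1-\delta$. Since $\mu_t=0$, we have $H_t=A_t=B_t$. Thus (\ref{eq:nest}) and subadditivity give
\[
f(O)\geq f(Q)\geq H_1(Q)\geq(1-\delta)^t .
\]

\emph{The strategy misses $Q$.} A fixed set with at most $\Gamma k$ elements in $X_i$ has $\E q\leq\delta/2$. By Hoeffding's inequality, it has $q>\delta$ with probability at most $e^{-\delta^2k/2}$. By Lemma~\ref{lem:gadget}, whenever $q\leq\delta$ or $|S\cap X_i|\geq\Gamma k$,
\begin{equation}\label{eq:blind}
A_i(S)=\min\{\varphi_i(|S\cap X_i|/k),1-\delta\}.
\end{equation}

Fix the random bits of the strategy and $Q_1,\ldots,Q_{i-1}$. These determine its state at the start of stage $i$. Every query $S$ in that stage has $H_{i+1}(S)=0$, so the answer depends on $Q_i,\ldots,Q_t$ only through $A_i(S)$. Simulate the stage using (\ref{eq:blind}) for every query. If the simulation exceeds the query limit or gives no feasible output, let its output be empty. The simulated queries and output are independent of $Q_i$. By a union bound, except with probability $(e^{cn}+1)e^{-\delta^2k/2}$, the true run agrees with the simulation and $|J_i\cap Q_i|\leq\delta k$.

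\emph{The value obtained.} Suppose this happens at every stage. Then each $J_i$ has $p\leq1-q$ and $q\leq\delta$, so
\begin{align*}
A_i(S^t)&\leq a_i(1-q,q)=\varphi_i(1),\\
B_i(S^t)&\leq b_i(1-q,q)\leq\varphi_i(1)+\mu_i(1).
\end{align*}
Hence $H_i(S^t)\leq\varphi_i(1)+\mu_i(1)H_{i+1}(S^t)$. By (\ref{eq:tight}) and backward induction, $H_1(S^t)\leq1-L_t$, so $f(S^t)\leq1-\alpha L_t$. In all cases $f(S^t)\leq1$. Therefore, for some fixed $Q$,
\[
\frac{\E f(S^t)}{f(O)}\leq\frac{1-\alpha L_t+t(e^{cn}+1)e^{-\delta^2k/2}}{(1-\delta)^t}.
\]
Take $\delta$ small, $c=\delta^2/(4tm)$, and $k$ large.\hfill$\blacksquare$

\subsection{An Unknown Number of Stages}

The weights $w_r$ depend on how many stages remain. If the scale is instead chosen from the current batch, then asymptotically half of the optimal advantage over $1/2$ is retained.

\begin{Theorem}\label{th:free}
There is a randomized polynomial-time strategy for (\ref{eq:problem}), independent of $t$, such that for every $t$ and every nondecreasing submodular $f$ with $f(\emptyset)=0$,
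\[
\E f(S^t)\geq\frac{4t}{8t-1}f(O)\geq\Big(\frac12+\frac1{16t}\Big)f(O).
\]
\end{Theorem}
\begin{proof}
Take $\ell=0$, and keep Step~1 and the notation of Proposition~\ref{pr:basic}. For integers $T\geq2$, define
\[
u_T=\Big(1-\frac1{2T}\Big)\one_{[0,1]}+\xi_T\one_{(1,T]},\quad\xi_T=\frac1{2T(T-1)}.
\]
Each $u_T$ is a probability density with mean $3/4$. Let
\[
D_T(x)=\int u_T\phi'=\Big(1-\frac1{2T}\Big)\phi(1)+\xi_T(\phi(T)-\phi(1)).
\]

\emph{The strategy.} Put $\gamma=1/(2n_i)$ and $\eta=1/(16n_i^2)$. Run the iteration of Theorem~\ref{th:regret} on $(1+\gamma)P_i$, with $N=(2n_i/\eta)^2$. At each iterate $x$, first choose a random $T'$ with
\begin{equation}\label{eq:choose}
\E[D_{T'}(x)\mid x]\leq\inf_{T\geq2}D_T(x)+\eta M .
\end{equation}
Then draw $s$ from $u_{T'}$, draw $Z=Z(sx)$, and use $\hat v_j=h(Z\cup\{j\})-h(Z)$. Its conditional mean is $v=\int u_{T'}(s)\nabla\Phi(sx)\,ds$. Finally, choose a uniformly random iterate $x$ and round the vector $(1-e^{-x_j})_j$.

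To achieve (\ref{eq:choose}), note that
\[
(1-1/(2T))\phi(1)\leq D_T(x)\leq\phi(1)\leq2n_iM .
\]
Restricting to $T\leq T_0=2n_i/\eta$ thus costs at most $\eta M/2$. Each $D_T(x)$ is the mean of samples $\langle\hat v,x\rangle\in[0,2n_iM]$ drawn using $u_T$. Polynomially many samples estimate it with standard deviation at most $\eta M/(4T_0)$. Choosing the smallest estimate costs at most another $\eta M/2$ in expectation.

The vector being rounded lies in $P_i$. Indeed, let $A\subseteq X_i$ be nonempty and $z=\operatorname{rank}(A)/|A|\geq1/n_i$. Then $(1+\gamma)z\leq z+z^2/2\leq-\ln(1-z)$, so concavity gives
\[
\sum_{j\in A}(1-e^{-x_j})\leq|A|(1-e^{-(1+\gamma)z})\leq|A|z .
\]

\emph{The errors are absorbed.} We use the extra room in the polytope to pay for the errors, in the spirit of \cite{CCPV}. Let $j^*$ satisfy $h(\{j^*\})=M$. Since $Z(sx)$ is empty with probability at least $e^{-2n_is}$,
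\[
v_{j^*}\geq\frac34M\int_0^1e^{-2n_is}ds\geq\frac M{4n_i}.
\]
Thus $\gamma v_{j^*}\geq2\eta M$. Apply Theorem~\ref{th:regret} with $y=\one_{O_i}+\gamma\one_{\{j^*\}}\in(1+\gamma)P_i$. For every fixed $T\geq2$, (\ref{eq:choose}) gives
\begin{equation}\label{eq:freestat}
\E\langle v,\one_{O_i}\rangle\leq\E D_{T'}(x)-\eta M\leq\E D_T(x).
\end{equation}

\emph{The bound.} We have $\phi(s)\leq\psi(s)\leq\psi(1)+(s-1)\psi'(1)$. Therefore $\int u_{T'}\psi\leq\psi(1)-\psi'(1)/4$ and
\[
D_T(x)\leq\Big(1-\frac1{2T}-\xi_T\Big)\phi(1)+\xi_T\psi(1)+\frac{\psi'(1)}{2T}.
\]
Integrate (\ref{eq:basic}) against $u_{T'}$ and use (\ref{eq:freestat}). The terms in $\psi'(1)$ have a nonpositive sum, so
\[
h(O_i\cup R)\leq\E\Big[\Big(1-\frac1{2T}-\xi_T\Big)\phi(1)+(1+\xi_T)\psi(1)\Big].
\]
Both coefficients are positive. By Theorem~\ref{th:round}, we may replace $\phi(1)$ and $\psi(1)$ by $h(J_i)$ and $h(J_i\cup R)$. With $G_i=\E\varrho_{J_i}(S^{i-1})$ and $W_i=\E\varrho_{O_i\cup\cdots\cup O_t}(S^{i-1})$, this yields
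\[
W_i\leq\Big(2-\frac1{2T}\Big)G_i+(1+\xi_T)W_{i+1}.
\]
A stage skipped in Step~1 also satisfies the inequality, because then $h(O_i\cup R)=h(R)$.

The strategy does not depend on $T$, so we may take $T=2r$ with $r=t-i+1$. Let $\beta_r=2-1/(4r)$. For $r\geq2$,
\[
(1+\xi_{2r})\beta_{r-1}\leq\beta_{r-1}+\frac1{2r(2r-1)}\leq\beta_r .
\]
Since $W_{t+1}=0$, backward induction gives $W_i\leq\beta_r(G_i+\cdots+G_t)$. For $i=1$ this is $f(O)\leq\beta_t\E f(S^t)$.
\end{proof}

\section{Application: Task Assignment}

Consider the task-assignment objective of \cite{LZCP}, with weights $c_\sigma\geq0$ on the subtasks $\sigma$:
\begin{equation}\label{eq:task}
f(S)=\sum_\sigma c_\sigma\Big(1-\prod_{j\in S}(1-p_\sigma(j))\Big).
\end{equation}
The success probabilities $p_\sigma(j)$ are given explicitly when agent $j$ arrives. Welfare maximization with coverage valuations is a special case. There, the elements are item--bidder pairs, all probabilities are $0$ or $1$, and $\mathcal I_i$ allows each item of batch $i$ to be used once.

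Let $C_0=0$ and
\begin{equation}\label{eq:C}
C_r=\max_{0\leq z\leq1}e^{-z}\big(z+(1-z)C_{r-1}\big).
\end{equation}
Taking $z=0$ and $z=1$ shows that $C_r\geq\max\{C_{r-1},1/e\}$. Since $e^{-z}(1+z)\leq1$, induction gives $C_r<1/2$. The maximizer is $z_r=(1-2C_{r-1})/(1-C_{r-1})$, and $C_r=(1-C_{r-1})e^{-z_r}$.

\begin{Theorem}\label{th:task}
Fix $t\geq1$ and $\varepsilon>0$. For (\ref{eq:problem}) with the explicit objective (\ref{eq:task}), a randomized polynomial-time strategy that knows $t$ has expected ratio at least $1-C_t-\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, no such strategy has ratio $1-C_t+\varepsilon$, even for welfare maximization with coverage valuations.
\end{Theorem}
\begin{proof}
\emph{The strategy.} We use the hedged batch strategy with $\ell=0$ and a different $\hat v$. Let $Y_\sigma$ contain each agent $j$ independently with probability $p_\sigma(j)$. Put $c'_\sigma=c_\sigma\prod_{j\in S^{i-1}}(1-p_\sigma(j))$. For $A\subseteq X_i\cup\cdots\cup X_t$,
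\[
h(A)=\sum_\sigma c'_\sigma\Pr(Y_\sigma\cap A\neq\emptyset).
\]
Let $\omega(z)=(e^{-z}-C_r)^+/(1-z)$ for $0\leq z<1$, and $\omega(z)=0$ for $z\geq1$. Then $0\leq\omega\leq1$, because $C_r\geq1/e$. Writing $x(Y)=\sum_{j\in Y\cap X_i}x_j$, sample the sets $Y_\sigma\cap X_i$ and use
\[
\hat v_j=\sum_\sigma c'_\sigma p_\sigma(j)\,\omega\big(x(Y_\sigma\cup\{j\})\big)\in[0,M].
\]
Its mean is $v_j(x)=\sum_\sigma c'_\sigma\E[\one\{j\in Y_\sigma\}\omega(x(Y_\sigma))]$.

We claim that for every $Y$, with $z=x(Y)$,
\begin{align}
(1-C_r)&\one\{Y\cap(O_i\cup R)\neq\emptyset\}\nonumber\\
\leq{}&1-e^{-z}+(1-C_{r-1})e^{-z}\one\{Y\cap R\neq\emptyset\}\nonumber\\
&+\omega(z)(|Y\cap O_i|-z).\label{eq:point}
\end{align}
There are three cases.
\begin{itemize}
\item If $Y$ meets $R$, it suffices that $z\omega(z)\leq C_r-C_{r-1}e^{-z}$. This is clear if $\omega(z)=0$. Otherwise it rearranges to $e^{-z}(z+(1-z)C_{r-1})\leq C_r$, which holds by (\ref{eq:C}).
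\item If $Y$ meets $O_i$ but not $R$, it suffices that $(1-z)\omega(z)\geq e^{-z}-C_r$. This holds by definition for $z<1$, and by $C_r\geq1/e$ for $z\geq1$.
\item If $Y$ meets neither set, we need $z\omega(z)\leq1-e^{-z}$. When $\omega(z)>0$, this rearranges to $e^{-z}\leq1-z+zC_r$. That follows from convexity and $C_r\geq1/e$.
\end{itemize}
Put $Y=Y_\sigma$ in (\ref{eq:point}), take expectations, and sum with weights $c'_\sigma$. The result is (\ref{eq:stage}) with $C_r,C_{r-1}$ in place of $L_r,L_{r-1}$. The rest of the proof of Theorem~\ref{th:main} applies unchanged.

\emph{Hardness.} We use the construction of \cite{KPV} with optimized stage sizes. Let $\delta=\varepsilon/4$. Choose rational $a_i\in(0,1)$ close to $z_{t-i+1}$ for $i<t$, and let $a_t=z_1=1$. The numbers $\pi_i=a_i\prod_{l<i}(1-a_l)$ sum to $1$. Unrolling (\ref{eq:C}) shows that, if the approximations are close enough,
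\begin{equation}\label{eq:unroll}
\sum_{i=1}^t\pi_ie^{-(a_1+\cdots+a_i)}\geq C_t-\delta .
\end{equation}
Choose a positive integer $D$ with every $\pi_iD$ integral.

Take an instance from Theorem~\ref{th:feige}, and form $D$ teams, each a copy of its $m$ bidders. All teams are initially active. At stage $i$, $\pi_iD$ copies of each item arrive. A copy covers the same set as the original for an active bidder, and covers nothing for an inactive bidder. After the stage, $\pi_iD$ uniformly random active teams become inactive. These choices can be drawn in advance.

In the YES case, give the items of stage $i$ to the teams that leave after it. The welfare is $Dm$.

In the NO case, exactly $a_lk$ items arrive per active bidder at stage $l$. Given the history through that stage's allocation, every active team is equally likely to leave after a given stage $i\geq l$. So a random bidder leaving after stage $i$ receives at most $(a_1+\cdots+a_i)k$ items in expectation while active. By Jensen's inequality and (\ref{eq:unroll}), the expected welfare is at most $(1-C_t+2\delta)Dm$.

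Repeated runs of a strategy with ratio $1-C_t+\varepsilon$ would distinguish the two cases. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\emph{Remarks}
\begin{itemize}
\item The recursion (\ref{eq:C}) has no fixed point below $1/2$, and it replaces $u=1-2C_r$ by $u-2u^2+O(u^3)$. Hence $1-C_t=1/2+(1+o(1))/(4t)$.
\item We have $C_1=L_1$, but $C_r<L_r$ for all $r\geq2$. To see this, apply Lemma~\ref{lem:step} to $\phi(s)=1-e^{-z_rs}$ and $\psi(s)=1-z_re^{-z_rs}$. It gives $L_r>e^{-z_r}(z_r+(1-z_r)L_{r-1})$, and the right side is at least $C_r$ by induction.
\item Theorem~\ref{th:main} applies to welfare maximization with arbitrary nondecreasing submodular valuations. Unless $\mathrm{NP}=\mathrm{RP}$, its optimal polynomial-time ratio with $t$ batches therefore lies in $[1-L_t,1-C_t]$, and is $1/2+\Theta(1/t)$.
\end{itemize}

\section{Conclusion}

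For a nondecreasing submodular objective revealed in $t$ batches, with one matroid per batch and with $t$ and $\alpha$ known, the optimal polynomial-time ratio in the value-oracle model is $1-\alpha L_t$. For $\alpha=1$, the advantage over $1/2$ is asymptotically $1/(8t)$, and $1/(16t)$ is available without knowing $t$. For explicit task assignment it is asymptotically $1/(4t)$, unless $\mathrm{NP}=\mathrm{RP}$. We have not determined the best constant for unknown $t$, the exact ratio for welfare with general submodular valuations, or whether $\alpha$ can be replaced by the batch curvature $\alpha_k$ in Theorem~\ref{th:main}.

\end{document}
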